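\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CR}{\mathrm{CR}}
\newcommand{\mpc}{\mathrm{mpc}}

\title{The Price of Finite Model Preview\\ in Time-Varying LQR Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies unconstrained, discrete-time LQR when the time-varying dynamics and costs, like the disturbance, are known only $p$ steps ahead. Performance is the worst-case ratio to the optimal noncausal cost over all additive state disturbances. We attach at most $n$ angles to an $n$-state model at each time. If the whole model is known, then the best ratio is $\sec^2\alpha$, where $\alpha$ is the largest angle. We first prove that model predictive control (MPC), using only the previewed data, has ratio at most $\sec^2(2\Theta)$ if the angles sum to at most $\Theta<\pi/4$ at every time. Next, we prove that for $n\ge2$ this is the exact minimax ratio over all such models, and that the minimax ratio is infinite if $\Theta\ge\pi/4$. It follows that MPC has ratio at most $\sec^2(2n\alpha)$ on every model with $2n\alpha<\pi/2$. In the worst case, no controller with finite model preview can replace $2n$ by a factor below $2n-1$. The results need no controllability or boundedness assumptions.
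\end{abstract}

\section{Introduction}

This paper asks what is lost in Linear Quadratic Regulator (LQR) design when the future model is seen only through a finite window. The question is motivated by the work of Liu, Lessard, and Seiler \cite{lls}. They solve the stochastic LQR problem with $p$ steps of disturbance preview. For time-invariant plants, they show that the noncausal cost is recovered as $p\to\infty$. Their time-varying controller runs a Riccati iteration backwards from the final time, so it needs all future dynamics and costs. They list finite preview of these matrices as future work.

Comparison with the noncausal controller is well understood when the model is known. Controllers with the optimal competitive ratio are derived in \cite{goel,sabag}, and convergence with increasing preview is proved for the $H_\infty$ and regret criteria in \cite{ls26}. When the model is only previewed, the standard choice is model predictive control (MPC). Its regret or excess competitive ratio decays geometrically in $p$ under uniform controllability or stabilizability, bounded matrices, and well-conditioned costs \cite{zhang,lin21,lin22}. Tight estimates for undisturbed MPC under a controllability condition are given in \cite{grune}. These bounds depend on the constants in the assumptions. They do not compare MPC with the best controller that has the same disturbance preview and knows the model. Hence they do not determine the value of knowing the future model.

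We answer this question with a set of \emph{preview angles} that can be computed from Riccati iterations. Let $\alpha$ be the largest angle and $\Theta$ the largest sum of angles at any one time. The best ratio with a known model is $\sec^2\alpha$ (Section~\ref{sec:known}). Starting from this baseline, we make three contributions. First, we prove that MPC without a terminal cost has ratio at most $\sec^2(2\Theta)$ whenever $\Theta<\pi/4$ (Section~\ref{sec:mpc}). Thus, if some known-model controller achieves $1+\epsilon$ on an $n$-state model, then MPC with the same preview achieves $1+(4n^2+o(1))\epsilon$ as $\epsilon\to0$ with $n$ fixed. Second, we prove that $\sec^2(2\Theta)$ is the exact minimax ratio for each $n\ge2$ and each $p$ (Section~\ref{sec:minimax}). Terminal costs, memory, nonlinearity, and randomization do not improve this worst case, and neither does a longer finite preview. The same construction shows that $4n^2$ cannot be reduced below $(2n-1)^2$. Third, we extend the bounds to the infinite horizon and to random models (Section~\ref{sec:ext}). Section~\ref{sec:example} gives examples. Throughout, the previewed data are exact, there are no constraints, and the disturbance may enter every state.

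The closest control results are \cite{lin21} and \cite{qu}. Unlike the bound in \cite{lin21}, ours needs only $n$ and the best ratio achievable on the given model. It is shown in \cite{qu} that online stabilization can be impossible without predictions. We show that it can be impossible with any prescribed finite preview, even when the known-model ratio is arbitrarily close to one, if $n$ is large enough. Causal dependence of a controller on the plant data was studied earlier for slowly varying plants in \cite{zames}.

Several of our tools have earlier sources. The known-model formula uses the Nehari reduction of \cite{sabag} and Arveson's distance formula \cite{arveson}. For $p=0$, the tangents of our angles are time-varying LQG characteristic values \cite{js}. The gain bound in Section~\ref{sec:gain} is related to the time-invariant bounds by sums of Hankel singular values \cite{glover} and sums of angles \cite{vinnicombe}. It is also related to matrix-weighted Carleson and Hardy inequalities \cite{ct,hardy}. Our use of a Sylvester equation was suggested by the trace estimate in \cite{hardy}. The lower bound combines a balanced canonical form \cite{ober} with a zero-mean random input gain, a mechanism familiar from \cite{athans}.

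\section{Notation}

We write $\|\cdot\|$ for the Euclidean norm of a vector or finite sequence and for the induced matrix norm. The symbols $\succ$ and $\succeq$ denote the definite and semidefinite orders, $\circ$ is the entrywise product, $\dagger$ is the pseudoinverse, and $\one$ is the vector of ones. We use the convention
\[
\sec^2\psi:=\infty\quad\text{for }\psi\ge\pi/2 .
\]
Let $q_1\succeq0$ and $q_2\succ0$ be quadratic forms on a subspace, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $q_1$ relative to $q_2$. The \emph{angles of $q_1$ relative to $q_2$} are the numbers $\arctan\sqrt{\lambda_i}$, padded with zeros when needed. By the Courant--Fischer theorem, none of these sorted angles increases if $q_1$ decreases, $q_2$ increases, or the subspace shrinks.

\section{Problem Formulation}

The plant is linear and time-varying:
\begin{align}
\label{eq:plant}
x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad x_0=0,\qquad t=0,\ldots,T-1,
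\end{align}
with $x_t,w_t\in\R^n$ and $u_t\in\R^{n_u}$. A nonzero initial state can be absorbed into $w_0$. The cost is
\begin{align}
\label{eq:cost}
J:=\sum_{t=0}^{T-1}\ell_t,\qquad \ell_t:=u_t^\top R_tu_t+x_{t+1}^\top Q_{t+1}x_{t+1},
\end{align}
where $R_t\succ0$ and $Q_{t+1}\succeq0$. We call $M_t:=(A_t,B_t,R_t,Q_{t+1})$ a \emph{stage} and $M:=(M_0,\ldots,M_{T-1})$ a \emph{model of order $n$}. The noncausal cost $J_{nc}(w)$ is the minimum of $J$ over all input sequences.

We compare two information patterns:
\begin{align}
\label{eq:known}
\text{known model:}\quad i_t&:=\{M_0,\ldots,M_{T-1},\,w_0,\ldots,w_{t+p}\},\\
\label{eq:prev}
\text{model preview:}\quad i_t&:=\{M_0,\ldots,M_{t+p},\,w_0,\ldots,w_{t+p}\}.
\end{align}
Here and below, stages beyond $T-1$ are omitted. A controller also knows $T$ and its past inputs, and hence the state. It may be nonlinear and randomized. Pattern \eqref{eq:known} is the one used in \cite{lls}. The competitive ratio of a controller $K$ is
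\[
\CR(K,M):=\inf\{c\ge1:\ \E[J]\le c\,J_{nc}(w)\text{ for all }w\},
\]
where the expectation is over the randomization of $K$.

\begin{problem}[Known Model]
\label{prob:known}
Given $M$, find the infimum $c_p(M)$ of $\CR(K,M)$ over controllers with information \eqref{eq:known}.
\end{problem}

\begin{problem}[Model Preview]
\label{prob:prev}
Given a class $\mathcal M$ of models, find
\[
C_p(\mathcal M):=\inf_K\,\sup_{M\in\mathcal M}\CR(K,M)
\]
over controllers with information \eqref{eq:prev}. The controller may depend on $\mathcal M$.
\end{problem}

One admissible controller for Problem~\ref{prob:prev} is MPC without a terminal cost, denoted $K_{\mpc}$. At time $t$ it minimizes $\ell_t+\cdots+\ell_{t+p}$ from the current state, using the previewed stages and disturbances, and applies the first input.

Our answers use three quadratic forms of the undisturbed plant ($w=0$):
\begin{align}
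\label{eq:forms}
S_t(x):=\min\sum_{j=0}^{t-1}\ell_j,\qquad
N_t(x):=\min\sum_{j=t}^{t+p-1}\ell_j,\qquad
P_t(x):=\min\sum_{j=t}^{T-1}\ell_j .
\end{align}
Each minimum is over trajectories with $x_t=x$. The cost-to-come $S_t$ is defined on the subspace $\mathcal R_t$ of states reachable from $x_0=0$, and it is positive definite there. Also, $0\preceq N_t\preceq P_t$. The \emph{preview angles} $\alpha_{t,1}\ge\cdots\ge\alpha_{t,n}$ are the angles of $P_t-N_t$ relative to $S_t+N_t$ on $\mathcal R_t$. They compare the cost of past inputs that lies beyond the window with the cost that is already visible. Define
\begin{align}
\alpha_p(M):=\max_t\,\alpha_{t,1},\qquad
\Theta_p(M):=\max_t\,\sum_{i=1}^n\alpha_{t,i}.
\end{align}
Then $\alpha_p\le\Theta_p\le n\alpha_p$. Every angle is nonincreasing in $p$ because $N_t$ is nondecreasing in $p$.

\section{A Gain Bound From Angles}
\label{sec:gain}

The analysis of MPC will rest on a bound for the gain of a time-varying system. We begin with a matrix lemma that is used for both the upper and the lower bounds.

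\begin{lemma}
\label{lem:cot}
Let $\theta_1,\ldots,\theta_k>0$ satisfy $\phi:=2\sum_i\theta_i<\pi/2$. Define $\Omega\in\R^{k\times k}$ by $\Omega_{ij}:=\cot(\theta_i+\theta_j)$. Then $\Omega\succeq(\cot\phi)\,\one\one^\top$. If the $\theta_i$ are distinct, then $\Omega\succ0$ and $\one^\top\Omega^{-1}\one=\tan\phi$.
\end{lemma}

\begin{proof}
First assume the $\theta_i$ are distinct. With $\mu_i:=\tan\theta_i$ we have $\Omega_{ij}=(1-\mu_i\mu_j)/(\mu_i+\mu_j)$. Suppose $\Omega x=a\one$ for real $x$ and $a$, and define
\[
f(z):=a-\sum_{j=1}^k x_j\frac{1-z\mu_j}{z+\mu_j}.
\]
The product $f(z)\prod_j(z+\mu_j)$ is a real polynomial of degree at most $k$ that vanishes at each $\mu_i$. Hence $f(z)=\rho\prod_j\frac{z-\mu_j}{z+\mu_j}$ for some real $\rho$. Evaluate both expressions at $z=\mathrm i=\sqrt{-1}$ to obtain
\[
a+\mathrm i\,\one^\top x=\rho\,e^{\mathrm i\phi}.
\]
If $a=0$, then $\rho=0$ because $\cos\phi\neq0$. The residues $-x_j(1+\mu_j^2)$ of $f$ then vanish, so $x=0$. Thus $\Omega$ is nonsingular. Taking $a=1$ gives $\one^\top\Omega^{-1}\one=\tan\phi$.

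Next, the matrices $[s\cot(s\theta_i+s\theta_j)]$ are nonsingular for $0<s\le1$. As $s\to0$ they converge to the positive definite Cauchy matrix $[1/(\theta_i+\theta_j)]$. Hence $\Omega\succ0$. The Cauchy--Schwarz inequality now gives $(\one^\top x)^2\le(\tan\phi)\,x^\top\Omega x$ for all $x$. This extends to repeated $\theta_i$ by continuity.
\end{proof}

Now consider the system
\begin{align}
\label{eq:sys}
\xi_{t+1}=F_t\xi_t+E_tv_t,\qquad y_t=C_t\xi_t,\qquad\xi_0=0,\qquad t=0,\ldots,T-1,
\end{align}
with per-step cost $\|v_t\|^2+\|y_t\|^2$. Let $\Sigma_t$ be its cost-to-come on the reachable subspace and $\Pi_t$ its cost-to-go.

\begin{theorem}
\label{thm:gain}
Assume that, for $t=0,\ldots,T$, the angles of $\Pi_t$ relative to $\Sigma_t$ sum to at most $\Theta<\pi/4$. Then $\|y\|\le\tan(2\Theta)\,\|v\|$ for every input $v$.
\end{theorem}

\begin{proof}
The standard forward and backward Riccati iterations \cite{hassibi} are
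\begin{align}
\label{eq:ric}
\begin{aligned}
X_{t+1}&=F_tX_t(I+C_t^\top C_tX_t)^{-1}F_t^\top+E_tE_t^\top,&X_0&=0,\\
\Pi_t&=F_t^\top\Pi_{t+1}(I+E_tE_t^\top\Pi_{t+1})^{-1}F_t+C_t^\top C_t,&\Pi_T&=0.
\end{aligned}
\end{align}
The reachable subspace is the range of $X_t$, and $\Sigma_t(\xi)=\xi^\top X_t^\dagger\xi$ there. Thus the assumption is $\vartheta(X_t,\Pi_t)\le\Theta$, where
\[
\vartheta(X,\Pi):=\sum_i\arctan\sqrt{\lambda_i(X\Pi)}.
\]
This function is continuous and nondecreasing in each positive semidefinite argument.

We first remove singular matrices. Fix $\Theta'\in(\Theta,\pi/4)$. Replace $F_t$ by $F_t+\epsilon I$ and start \eqref{eq:ric} from $X_0=\Pi_T=\epsilon I$, keeping $\xi_0=0$. For small $\epsilon>0$, every $F_t$ is nonsingular, $X_t,\Pi_t\succ0$, and $\vartheta(X_t,\Pi_t)\le\Theta'$. It suffices to prove the bound with $\Theta'$ for this system, and then let $\epsilon\to0$ and $\Theta'\to\Theta$. Set $\kappa:=\cot(2\Theta')>0$.

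For $X,\Pi\succ0$, let $\Gamma:=X^{-1/2}(X^{1/2}\Pi X^{1/2})^{1/2}X^{-1/2}$. This is the unique positive definite solution of $\Gamma X\Gamma=\Pi$, and it is smooth in $(X,\Pi)$. Define the storage function $V(\xi,X,\Pi):=\xi^\top\Gamma\xi$. Both $V$ and $\vartheta$ are invariant under a change of coordinates
\begin{align}
\label{eq:coord}
(\xi,X,\Pi)\mapsto(U\xi,\ UXU^\top,\ U^{-\top}\Pi U^{-1}).
\end{align}
Consider a point with $\vartheta\le\Theta'$ on a smooth path $(X(r),\Pi(r))$. Choose fixed coordinates in which, at this point, $X=\Pi=D:=\mathrm{diag}(\tan\theta_i)$. Then $\Gamma=I$ and $\sum_i\theta_i\le\Theta'$. Suppose that in these coordinates
\begin{align}
\label{eq:W}
\dot\Pi-\dot X=DWD-W\quad\text{for some }W\succeq0.
\end{align}
Differentiating $\Gamma X\Gamma=\Pi$ gives the Sylvester equation $\dot\Gamma D+D\dot\Gamma=DWD-W$. Its solution is $\dot\Gamma=-\Omega\circ W$. Lemma~\ref{lem:cot} gives $\Omega-\kappa\one\one^\top\succeq0$. The entrywise product of positive semidefinite matrices is positive semidefinite, so
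\begin{align}
\label{eq:Gdot}
\dot\Gamma\preceq-\kappa W.
\end{align}

We move from $(\xi_t,X_t,\Pi_t)$ to $(\xi_{t+1},X_{t+1},\Pi_{t+1})$ in three steps. First, hold $\xi=\xi_t$ fixed and follow
\[
X(r)=(X_t^{-1}+rC_t^\top C_t)^{-1},\qquad\Pi(r)=\Pi_t-rC_t^\top C_t,\qquad 0\le r\le1.
\]
Both matrices are positive definite and nonincreasing, so $\vartheta\le\Theta'$. In the coordinates chosen above, \eqref{eq:W} holds with $W=C_t^\top C_t$. Hence $\dot V\le-\kappa\|y_t\|^2$.

Second, apply \eqref{eq:coord} with $U=F_t$. This leaves $V$ unchanged. By \eqref{eq:ric}, it brings us to the point $r=0$ of the path
\[
\xi(r)=F_t\xi_t+rE_tv_t,\quad X(r)=X_{t+1}-(1-r)E_tE_t^\top,\quad
\Pi(r)=\bigl(\Pi_{t+1}^{-1}+(1-r)E_tE_t^\top\bigr)^{-1}.
\]
Third, follow this path to $r=1$. We have $0\prec X(r)\preceq X_{t+1}$ and $0\prec\Pi(r)\preceq\Pi_{t+1}$, so again $\vartheta\le\Theta'$. Now \eqref{eq:W} holds with $W=E_tE_t^\top$. In the chosen coordinates, \eqref{eq:Gdot} gives
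\[
\dot V\le2v_t^\top E_t^\top\xi-\kappa\|E_t^\top\xi\|^2\le\kappa^{-1}\|v_t\|^2 .
\]
Therefore $V_{t+1}-V_t\le\kappa^{-1}\|v_t\|^2-\kappa\|y_t\|^2$, where $V_t:=V(\xi_t,X_t,\Pi_t)$. Sum over $t$ and use $V_0=0$ and $V_T\ge0$ to obtain $\|y\|\le\kappa^{-1}\|v\|$.
\end{proof}

The proof places no restriction on how fast the matrices or the angles vary.

\section{Main Results}

\subsection{Optimal Ratio With a Known Model}
\label{sec:known}

This section solves Problem~\ref{prob:known}. We use the following finite-dimensional form of Arveson's distance formula \cite{arveson}.

\begin{lemma}
\label{lem:arv}
Let $Z=[Z_{jk}]$ be a block matrix. Let $Z^{[t]}$ be its submatrix with block rows $j<t$ and block columns $k\ge t+p$. The minimum of $\|Z-L\|$ over all $L$ with $L_{jk}=0$ for $k>j+p$ equals $\max_t\|Z^{[t]}\|$. An empty submatrix has norm zero.
\end{lemma}

\begin{theorem}
\label{thm:known}
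For every model $M$ and every $p\ge0$, we have $c_p(M)=\sec^2\alpha_p(M)$.
\end{theorem}

\begin{proof}
Set $v_t:=R_t^{1/2}u_t$ and $d_t:=Q_{t+1}^{1/2}x^w_{t+1}$, where $x^w$ is the response to $w$ with zero input. We regard $d_t$ as an element of the range of $Q_{t+1}$. Then $J=\|v\|^2+\|Gv+d\|^2$ with $G$ block lower triangular. The map from $w$ to $d$ is causal. Moreover, every $d$ that vanishes before a given stage is produced by a $w$ that vanishes before that stage.

Factor $I+G^\top G=\Delta^\top\Delta$ and $I+GG^\top=\Lambda\Lambda^\top$ with $\Delta,\Lambda$ block lower triangular and nonsingular. Define $\nu:=\Lambda^{-1}d$ and $Z:=\Delta^{-\top}G^\top\Lambda$. Completing the square gives
\begin{align}
\label{eq:square}
J=\|\Delta v+Z\nu\|^2+\|\nu\|^2,\qquad J_{nc}=\|\nu\|^2 .
\end{align}
Let $L$ attain the minimum in Lemma~\ref{lem:arv}. The controller $v=-\Delta^{-1}L\nu$ uses information \eqref{eq:known} and has ratio at most $1+\max_t\|Z^{[t]}\|^2$.

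Conversely, a controller with finite ratio applies zero input almost surely when $w=0$. Hence it applies $v_0=\cdots=v_{t-1}=0$ whenever $w$ vanishes before stage $t+p$. By \eqref{eq:square}, the least cost among such inputs is
\[
J^{[t]}:=\|Z^{[t]}\nu\|^2+\|\nu\|^2,
\]
where $\nu$ is arbitrary on the stages $t+p,\ldots,T-1$ and zero before them. Thus $c_p(M)=1+\max_t\|Z^{[t]}\|^2$.

It remains to show $1+\|Z^{[t]}\|^2=\sec^2\alpha_{t,1}$. Work in the space of pairs $(v,y)$, with the following subspaces. Let $\mathcal G$ be the graph $\{(v,Gv)\}$. Let $\mathcal T\subseteq\mathcal G$ consist of the pairs whose input vanishes before stage $t$. Let $\mathcal U$ consist of all pairs that vanish before stage $t+p$. Finally, let $\mathcal F:=\mathcal G\cap\mathcal T^\perp$ and $\mathcal V:=(\mathcal T+\mathcal U)\cap\mathcal T^\perp$.

For $(0,d)\in\mathcal U$, let $e$ be its component orthogonal to $\mathcal T$. The costs $J^{[t]}$ and $J_{nc}$ are the squared distances from $(0,d)$ to $\mathcal T$ and $\mathcal G$. Hence
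\[
J^{[t]}=\|e\|^2,\qquad J_{nc}=\|e\|^2-\|\mathrm{proj}_{\mathcal F}\,e\|^2.
\]
Every element of $\mathcal U$ differs from some $(0,d)\in\mathcal U$ by an element of $\mathcal T$, so $e$ ranges over all of $\mathcal V$. It follows that $1+\|Z^{[t]}\|^2=1/(1-\sigma^2)$, where $\sigma:=\|\mathrm{proj}_{\mathcal F}\,\mathrm{proj}_{\mathcal V}\|=\|\mathrm{proj}_{\mathcal V}\,\mathrm{proj}_{\mathcal F}\|$.

The elements $f\in\mathcal F$ are the undisturbed trajectories that are optimal from time $t$ onward. Suppose $f$ reaches $x_t=x$ at cost $s\ge S_t(x)$. Then $\|f\|^2=s+P_t(x)$, and the squared distance from $f$ to $\mathcal T+\mathcal U$ is $s+N_t(x)$. Since $f\perp\mathcal T$, we have $\|\mathrm{proj}_{\mathcal V}f\|^2=P_t(x)-N_t(x)$. Therefore
\[
\sigma^2=\max_{0\ne x\in\mathcal R_t}\frac{P_t(x)-N_t(x)}{S_t(x)+P_t(x)}=\sin^2\alpha_{t,1},
\]
with value zero if $\mathcal R_t=\{0\}$.
\end{proof}

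\subsection{MPC With Model Preview}
\label{sec:mpc}

The controller in Theorem~\ref{thm:known} depends on the entire model. The next theorem bounds the ratio of MPC, which uses no stage beyond $t+p$.

\begin{theorem}
\label{thm:mpc}
For every model $M$ of order $n$ and every $p\ge0$,
\begin{align}
\CR(K_{\mpc},M)\le\sec^2\bigl(2\Theta_p(M)\bigr)\le\sec^2\Bigl(2n\,\mathrm{arcsec}\sqrt{c_p(M)}\Bigr).
\end{align}
Each bound is finite when its angle is less than $\pi/2$.
\end{theorem}

\begin{proof}
Fix $w$. Let $W_t(x)$ be the minimum of $\ell_t+\cdots+\ell_{t+p-1}$ from $x_t=x$ under this disturbance. In particular, $W_T=0$. Define
\[
g_t(x,u):=\ell_t(x,u)+W_{t+1}(A_tx+B_tu+w_t)-W_t(x).
\]
The first two terms cover the stages $t,\ldots,t+p$, so $g_t\ge0$. The minimizer of $g_t(x,\cdot)$ is the MPC input $\pi_t(x)$. It is affine in $x$, with linear part $-K_{x,t}$. The minimum value is a nonnegative quadratic polynomial in $x$. Hence
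\begin{align}
\label{eq:g}
g_t(x,u)=\|H_t^{1/2}(u-\pi_t(x))\|^2+\|C_tx+\tilde d_t\|^2+e_t,
\end{align}
with $H_t\succ0$ and $e_t\ge0$. The matrices $H_t$, $K_{x,t}$, and $C_t$ come from the quadratic part of $g_t$ and do not depend on $w$.

Let $x^{\mpc}$ be the MPC trajectory. For any other trajectory define $\xi_t:=x_t-x_t^{\mpc}$ and $v_t:=H_t^{1/2}(u_t-\pi_t(x_t))$. The map from $u$ to $v$ is a causal bijection, and $\xi$ obeys \eqref{eq:sys} with
\[
F_t=A_t-B_tK_{x,t},\qquad E_t=B_tH_t^{-1/2}.
\]
Let $\hat G$ be the map from $v$ to $y$ for this system. Summing \eqref{eq:g} and telescoping gives
\[
J=e+\|v\|^2+\|\hat Gv+d\|^2,
\]
where $d_t:=C_tx_t^{\mpc}+\tilde d_t$ and $e:=W_0(0)+\sum_te_t\ge0$. MPC corresponds to $v=0$ and has cost $e+\|d\|^2$. Minimizing over $v$ gives
\begin{align}
\label{eq:ratio}
J_{nc}=e+d^\top(I+\hat G\hat G^\top)^{-1}d\ge\frac{e+\|d\|^2}{1+\|\hat G\|^2}.
\end{align}

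The operator $\hat G$ does not depend on $w$, so we set $w=0$ to bound it. Then $\xi=x$, $W_t=N_t$, and $g_t=\|v_t\|^2+\|y_t\|^2$. Telescoping again gives
\[
\sum_{j<t}g_j=\sum_{j<t}\ell_j+N_t(x_t),\qquad
\sum_{j\ge t}g_j=\sum_{j\ge t}\ell_j-N_t(x_t).
\]
Thus $\Sigma_t=S_t+N_t$ on $\mathcal R_t$ and $\Pi_t=P_t-N_t$. The angles in Theorem~\ref{thm:gain} are exactly the preview angles. If $\Theta_p<\pi/4$, then $\|\hat G\|\le\tan(2\Theta_p)$ and \eqref{eq:ratio} gives the first inequality. The second follows from $\Theta_p\le n\alpha_p$ and Theorem~\ref{thm:known}.
\end{proof}

\subsection{Minimax Optimality}
\label{sec:minimax}

This section gives matching lower bounds for Problem~\ref{prob:prev}. We first construct a system that nearly attains the bound in Theorem~\ref{thm:gain}.

\begin{lemma}
\label{lem:core}
Let $\theta_1,\ldots,\theta_k$, $\phi$, and $\Omega$ be as in Lemma~\ref{lem:cot}, with the $\theta_i$ distinct. Set $D:=\mathrm{diag}(\tan\theta_i)$. For $\eta,\delta>0$, consider the system with scalar input $a$ and output $b$:
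\begin{align}
\label{eq:core}
z^+=z-\delta(\Omega+\eta I)z+\sqrt\delta\,\one a,\qquad b=\sqrt\delta\,\one^\top z.
\end{align}
For each $\eta$, the following hold for all sufficiently small $\delta$:
\begin{enumerate}
\item $z^{+\top}D^{-1}z^+\le z^\top D^{-1}z+a^2+b^2$ for all $z$ and $a$.
\item The feedback $a=-\sqrt\delta\,\one^\top Dz$ gives $z^{+\top}Dz^++a^2+b^2\le(1-\eta\delta)\,z^\top Dz$.
\item Each constant input $a$ has an equilibrium that is reachable from zero in $k$ steps. There $b=\gamma a$, where $\gamma:=\one^\top(\Omega+\eta I)^{-1}\one>0$.
\end{enumerate}
Moreover, $\gamma\to\tan\phi$ as $\eta\to0$.
\end{lemma}

\begin{proof}
Set $\bar z:=\sqrt\delta\,z$ and $h:=\one a-(\Omega+\eta I)\bar z$. For symmetric $Y$,
\[
z^{+\top}Yz^+-z^\top Yz=2\bar z^\top Yh+\delta\,h^\top Yh .
\]
The definition of $\Omega$ gives $\Omega D+D\Omega=\one\one^\top-D\one\one^\top D$. Hence
\begin{align*}
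2\bar z^\top D^{-1}h&=a^2+b^2-\bigl[(a-\one^\top D^{-1}\bar z)^2+2\eta\,\bar z^\top D^{-1}\bar z\bigr],\\
2\bar z^\top Dh&=-a^2-b^2-2\eta\,\bar z^\top D\bar z\qquad\text{if }a=-\one^\top D\bar z.
\end{align*}
The bracket is positive definite in $(\bar z,a)$ and does not depend on $\delta$. It dominates $\delta\,h^\top D^{-1}h$ for small $\delta$, which proves 1). Under the feedback, $\eta\,\bar z^\top D\bar z$ dominates $\delta\,h^\top Dh$ for small $\delta$, which proves 2).

The equilibrium is $\bar z=(\Omega+\eta I)^{-1}\one a$. It is reachable in $k$ steps because $(\Omega+\eta I)^{-1}$ is a polynomial of degree less than $k$ in the state matrix. The limit of $\gamma$ follows from Lemma~\ref{lem:cot}.
\end{proof}

Next we add one state, which holds the input until its sign is decided outside the preview window. Fix $\beta\in(0,\pi/2)$ and an integer $q\ge0$. Given a state $(z,r)\in\R^{k+1}$, let $b$ be as in \eqref{eq:core} and define $a$ and $y$ by the rotation
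\begin{align}
\label{eq:rot}
r=a\cos\beta-b\sin\beta,\qquad y=a\sin\beta+b\cos\beta.
\end{align}
Thus $a$, $y$, and $z^+$ are linear functions of $(z,r)$, and $r^2+y^2=a^2+b^2$. A \emph{switched model} has a scalar input, has $R_t=1$, and consists of cycles $j=0,1,\ldots$ with signs $\varepsilon_j\in\{-1,1\}$. Cycle $j$ has the following stages:
\begin{itemize}
\item One \emph{load} stage $(z,r)\mapsto(z^+,u)$ with no state cost.
\item $q$ \emph{idle} stages with $A_t=I$, $B_t=0$, and no state cost.
\item One \emph{flip} stage $(z,r)\mapsto(z,\varepsilon_jr)$ with $B_t=0$. Its state cost is $y^2$, evaluated at the new state.
\end{itemize}

\begin{lemma}
\label{lem:angles}
Fix the $\theta_i$, $\beta$, $\eta$, and $\epsilon>0$. For sufficiently small $\delta$, the preview angles of every switched model exceed the corresponding entries of the sorted list $(\theta_1,\ldots,\theta_k,\beta)$ by at most $\epsilon$. This holds for all times, horizons, signs, $q$, and $p$.
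\end{lemma}

\begin{proof}
It suffices to take $p=0$. Inputs outside the load stages only add cost. Without them, each complete cycle costs $r^2+y^2=a^2+b^2$. Let $(z,r)\in\mathcal R_t$. Statement 1) of Lemma~\ref{lem:core}, summed over the earlier cycles, gives
\[
S_t(z,r)\ge z^\top D^{-1}z+r^2.
\]
With the signs known, each later input can be chosen to produce the feedback in statement 2). Hence $P_t(z,r)\le y^2+z^{+\top}Dz^+$. The right side is evaluated at $(z,\varepsilon_jr)$ before the flip and at $(z,r)$ after it. As $\delta\to0$, each of these forms converges to $z^\top Dz+r^2\tan^2\beta$. The angles of this limit relative to $z^\top D^{-1}z+r^2$ are $\theta_1,\ldots,\theta_k,\beta$. The claim follows from continuity and monotonicity of the angles.
\end{proof}

The next theorem is the main result. It concerns two classes of models of order $n$, with arbitrary horizons and input dimensions:
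\[
\mathcal M_{\rm sum}(n,\Theta):=\{M:\Theta_p(M)\le\Theta\},\qquad
\mathcal M_{\max}(n,\alpha):=\{M:c_p(M)\le\sec^2\alpha\}.
\]

\begin{theorem}
\label{thm:minimax}
Let $n\ge2$, $p\ge0$, $\Theta>0$, and $0<\alpha<\pi/2$. Then:
\begin{enumerate}
\item $C_p(\mathcal M_{\rm sum}(n,\Theta))=\sec^2(2\Theta)$, and MPC attains this value.
\item $\sec^2((2n-1)\alpha)\le C_p(\mathcal M_{\max}(n,\alpha))\le\sec^2(2n\alpha)$.
\item The supremum of $\CR(K_{\mpc},M)$ over $\mathcal M_{\max}(n,\alpha)$ equals $\sec^2(2n\alpha)$.
\end{enumerate}
The lower bounds in 1) and 2) remain valid for the same classes if the controller receives any fixed, finite preview $q\ge p$ of the model and disturbance.
\end{theorem}

\begin{proof}
All upper bounds follow from Theorem~\ref{thm:mpc}. For the lower bounds, take $k=n-1$ and parameters with $\phi+\beta<\pi/2$. Consider the switched models with $N_c\ge k$ cycles and a controller with preview $q$. Let $\psi:=\arctan\gamma+\beta$, which tends to $\phi+\beta$ as $\eta\to0$.

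Choose a vector $w^\circ$ at which the linear function $y$ equals $-1$. Apply $w_t=w^\circ$ at every flip stage, and cancel it with $w_t=-A_tw^\circ$ at the following load stage. This disturbance does not depend on the signs. Let $u^{(j)}$ be the input at the load stage of cycle $j$. Apart from inputs that have no effect on the state, the cost is
\begin{align}
\label{eq:cyc}
J=\sum_{j=0}^{N_c-1}\Bigl[(u^{(j)})^2+(y^{(j)}-1)^2\Bigr],
\end{align}
where $y^{(j)}$ is the undisturbed output. It is a fixed linear combination of $\varepsilon_0u^{(0)},\ldots,\varepsilon_ju^{(j)}$.

By statement 3) of Lemma~\ref{lem:core} and \eqref{eq:rot}, the equilibrium pairs $(r,y)$ are the multiples of $(\cos\psi,\sin\psi)$. The noncausal controller can reach the equilibrium $(r,y)=\sin\psi\,(\cos\psi,\sin\psi)$ in $k$ cycles. Each later cycle then costs $\cos^2\psi$. Therefore
\begin{align}
\label{eq:offline}
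J_{nc}\le N_c\cos^2\psi+J_0,
\end{align}
where $J_0$ depends on neither $N_c$ nor the signs.

Now suppose the controller has ratio at most $c<\infty$ for every sign sequence and every $N_c$. Draw the signs independently and uniformly. The inputs then have finite second moments. The flip occurs $q+1$ stages after the load, so $u^{(j)}$ is independent of $\varepsilon_j$. Hence $\E[\varepsilon_ju^{(j)}]=0$ and $\E[y^{(j)}]=0$. Equations \eqref{eq:cyc} and \eqref{eq:offline} give
\begin{align}
\label{eq:online}
N_c\le\E[J]\le c\,(N_c\cos^2\psi+J_0).
\end{align}
Letting $N_c\to\infty$ shows $c\ge\sec^2\psi$.

For 1), choose $\sum_i\theta_i$ just below $\min\{\Theta,\pi/4\}$. Choose $\beta$ so small that $\sum_i\theta_i+\beta<\Theta$ and $\phi+\beta<\pi/2$. For 2), choose all the $\theta_i$ and $\beta$ just below $\min\{\alpha,\pi/(4n-2)\}$. In each case, take $\eta$ small and then $\delta$ small. Lemma~\ref{lem:angles} and Theorem~\ref{thm:known} place all the switched models in the required class. The angle $\psi$ can be made arbitrarily close to $\min\{2\Theta,\pi/2\}$ in the first case and to $\min\{(2n-1)\alpha,\pi/2\}$ in the second. This proves both lower bounds.

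For 3), take $k=n$ and omit the state $r$. Each cycle now consists of the update \eqref{eq:core} with $a=u$ and no state cost, then $p$ idle stages, and then a stage with $A_t=I$, $B_t=0$, and state cost $b^2$. Lemma~\ref{lem:core} gives $S_t(z)\ge z^\top D^{-1}z$ and $P_t(z)\le z^\top Dz$. Hence $\alpha_p\le\max_i\theta_i$. Use the disturbance constructed above, with $b$ in place of $y$. MPC sees no state cost in its window at a load stage, so it applies zero input and pays $N_c$. The bound \eqref{eq:offline} holds with $\psi=\arctan\gamma$. Finally, take the $\theta_i$ just below $\min\{\alpha,\pi/(4n)\}$ and take $\eta$ small.
\end{proof}

Theorems~\ref{thm:known} and \ref{thm:minimax} identify the price of model preview: the largest angle is replaced by twice the sum of the angles. The switched models have singular state costs and a cycle longer than the preview. They are therefore consistent with the geometric bounds in \cite{lin21,lin22}, which fix the controllability and conditioning constants before $p$ grows.

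Beyond the threshold in statement 2), stabilization itself fails.

\begin{theorem}
\label{thm:unstable}
Let $n\ge2$, $q\ge0$, and $\pi/(4n-2)<\alpha<\pi/2$. There is a family of infinite switched models of order $n$, indexed by the signs, with the following properties:
\begin{enumerate}
\item Every finite truncation $M$ satisfies $c_0(M)\le\sec^2\alpha$.
\item Every member is exponentially stabilized by a state feedback that knows the model.
\item If the signs are independent and uniform, then for some $w_0$, with $w_t=0$ for $t\ge1$, every controller with model preview $q$ has $\sup_t\E\|x_t\|^2=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $k=n-1$. Choose the $\theta_i$ and $\beta$ slightly above $\pi/(4n-2)$, so that they are less than $\alpha$ and $\phi<\pi/2<\phi+\beta$. For small $\eta$ we then have $\gamma\tan\beta>1$. For small $\delta$, property 1) follows from Lemma~\ref{lem:angles} and Theorem~\ref{thm:known}. Property 2) follows from statement 2) of Lemma~\ref{lem:core}.

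For 3), suppose all second moments of the state are finite. As before, $r$ has mean zero after each flip. By \eqref{eq:rot}, $\E[a]=\tan\beta\,\E[b]$ at those times. Hence, from one cycle to the next,
\[
\E[z^+]=(I+\delta\Xi)\,\E[z],\qquad\Xi:=(\tan\beta)\one\one^\top-(\Omega+\eta I).
\]
The vector $\zeta:=(\Omega+\eta I)^{-1}\one$ satisfies $\zeta^\top\Xi\zeta=\gamma^2\tan\beta-\gamma>0$. Thus the symmetric matrix $\Xi$ has a positive eigenvalue. Choose $w_0$ to place $z$ at a corresponding eigenvector. Then $\E[z]$ grows exponentially.
\end{proof}

\subsection{Infinite Horizon and Random Models}
\label{sec:ext}

The bound in Theorem~\ref{thm:mpc} does not involve $T$. The next result transfers it to the infinite horizon.

\begin{corollary}
\label{cor:ih}
Consider an infinite sequence of stages of order $n$, and let $0\le\alpha<\pi/(4n)$. Assume some controller with a known model and disturbance preview $p$ has total cost at most $\sec^2\alpha$ times the noncausal cost for every finitely supported $w$. Then, for every disturbance, every input sequence $u$, and every $T>p$,
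\[
\sum_{t=0}^{T-p-1}\ell_t^{\mpc}\le\sec^2(2n\alpha)\sum_{t=0}^{T-1}\ell_t(u).
\]
Hence the same factor bounds the total cost and the upper limit of the average per-step cost of MPC, relative to those of any input.
\end{corollary}

\begin{proof}
Let $M$ consist of the first $T$ stages. Given $w_0,\ldots,w_{T-1}$, let $x_T^{nc}$ be the final noncausal state for $M$. Extend the disturbance by $w_T:=-A_Tx_T^{nc}$ and by zero afterwards. The infinite-horizon noncausal cost is then at most the noncausal cost for $M$. The assumed controller needs $w_T$ only when $t+p\ge T$, and by then $w_T$ can be computed. Thus $c_p(M)\le\sec^2\alpha$. Apply Theorem~\ref{thm:mpc} to $M$, and note that truncation does not change the MPC inputs for $t\le T-p-1$.
\end{proof}

Suppose the best known-model ratio for such a plant is $1+\epsilon_p$ with $\epsilon_p\to0$. By Corollary~\ref{cor:ih}, MPC has ratio at most $1+(4n^2+o(1))\epsilon_p$. Knowing the future model therefore improves the rate of convergence to the noncausal cost by at most a constant factor.

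Finally, we return to expected costs as in \cite{lls}, now with random stages.

\begin{corollary}
\label{cor:stoch}
Let $(M,w)$ have any joint distribution with $\Theta_p(M)\le\Theta$ almost surely, where $0<\Theta<\pi/4$. Let $J_p^*$ be the infimum of $\E[J]$ over controllers that know this distribution and have information \eqref{eq:prev}. Then
\[
J_p^*\le\sec^2(2\Theta)\,\E[J_{nc}].
\]
The constant is the best possible for each $n\ge2$. For $n\ge3$, it remains so when $w_t=B_{w,t}\omega_t$, where the $B_{w,t}$ are deterministic and $\omega$ is IID noise with zero mean and unit variance, independent of $M$.
\end{corollary}

\begin{proof}
Take expectations in Theorem~\ref{thm:mpc} for the inequality. Sharpness follows from \eqref{eq:offline} and the first inequality in \eqref{eq:online}, which holds for every controller under random signs.

For the last claim, start with a switched model of order $n-1$ and remove its disturbance. Append a state $s$ with $s_1=\omega_0$ and $s_{t+1}=s_t$ for $t\ge1$. Replace the state cost $y^2$ by $(y-s)^2$. The angles do not change because $s=0$ on $\mathcal R_t$. Conditioned on $\omega$, the cost is \eqref{eq:cyc} with the offset $1$ replaced by $\omega_0$. Both bounds are multiplied by $\omega_0^2$, which has mean one.
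\end{proof}

\section{Example}
\label{sec:example}

\subsection{Scalar Integrator}

Let $A_t=B_t=Q_t=R_t=1$ and define $f(s):=(1+s)/(2+s)$. The coefficients of the forms \eqref{eq:forms} are given by iterates of $f$: we have $1/S_t=f^{t}(0)$ for $t\ge1$, $P_t=f^{T-t}(0)$, and $N_t=f^{\min\{p,T-t\}}(0)$. The iterates increase to $(\sqrt5-1)/2$. Hence the supremum of $c_p(M)$ over all horizons is
\[
c_p=\frac{\sqrt5}{(1+\sqrt5)/2+f^p(0)}.
\]
For $n=1$, the bound in Theorem~\ref{thm:mpc} is $(c_p/(2-c_p))^2$. The values below show the excess of the bound approaching four times the optimal excess.
\begin{center}
\begin{tabular}{lcccc}
\toprule
Preview $p$ & 0 & 1 & 2 & 3\\
\midrule
Optimal ratio, known model & 1.3820 & 1.0557 & 1.0081 & 1.0012\\
Bound for MPC & 5.0000 & 1.2500 & 1.0331 & 1.0048\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Effect of the State Dimension}

Consider all two-state models whose known-model ratio is at most $\sec^2(\pi/12)\approx1.072$. By Theorem~\ref{thm:minimax}, the worst-case ratio of MPC on this class is exactly $4$. No controller with finite model preview has a worst-case ratio below $2$.

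The next table gives two thresholds for the class of all models of order $n$ with $c_p(M)\le c$. MPC has a finite worst-case ratio if $c$ is below the first. No controller with finite model preview has one if $c$ is at least the second.
\begin{center}
\begin{tabular}{lccc}
\toprule
Order $n$ & 2 & 4 & 9\\
\midrule
$\sec^2(\pi/(4n))$ & 1.1716 & 1.0396 & 1.0077\\
$\sec^2(\pi/(4n-2))$ & 1.3333 & 1.0521 & 1.0086\\
\bottomrule
\end{tabular}
\end{center}
In particular, for each $q$, Theorem~\ref{thm:unstable} gives a family of nine-state plants that no controller with model preview $q$ can stabilize. With the model known, each of them can be controlled to within $1\%$ of the noncausal cost on every finite horizon, using only current and past disturbances.

\section{Conclusion}

This paper compared full knowledge of a time-varying LQR model with finite preview of it. With a known model, the optimal competitive ratio is set by the largest preview angle. With model preview, the minimax ratio under a bound $\Theta$ on the angle sums is exactly $\sec^2(2\Theta)$ for $n\ge2$, and MPC attains it. If only the known-model ratio $\sec^2\alpha$ is given, then we have located the minimax angle between $(2n-1)\alpha$ and $2n\alpha$, but we have not determined it exactly. Other open questions concern inexact model preview and constraints on the inputs or states.

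\end{document}
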